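# The Product Cut and the Log-Sum Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bresson, Laurent, Szlam and von Brecht that the Product Cut has an exact relaxation as a convex maximization program. Written in terms of the page-rank vector, the relaxed energy is a non-negative combination of terms $a\log(a/b)$. Its convexity, including the case of equality, then reduces to the concavity of the logarithm. The same identity yields short proofs of the bounds and the stability theorem for the Product Cut.

## 1 Introduction

Let $T=(t_{ij})$ be the column-stochastic transition matrix of the random walk on a connected weighted graph, and let $\Omega=(1-\alpha)(\mathrm{Id}-\alpha T)^{-1}$ be its personalized page-rank matrix [1], with $0<\alpha<1$. The Product Cut of Bresson, Laurent, Szlam and von Brecht [2] selects the partition $(A_1,\dots,A_R)$ of the vertices that maximizes $\sum_r e(\mathbf 1_{A_r})$, where

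$$e(f)=\sum_i f_i\log\frac{u_i}{s},\qquad u=\Omega f,\qquad s=\sum_i f_i. \tag{1}$$

The main theorem of [2] says that the maximizers do not change when the indicator functions are relaxed to arbitrary non-negative functions that sum to one. The difficulty lies in proving that $e$ is convex. This cannot be read off the summands in (1): with $f_i$ and $s$ held fixed, the $i$-th summand is concave.

Our proof eliminates $f$ in favor of $u$, which gives

$$e(f)=\sum_i u_i\log\frac{u_i}{s}+\frac{\alpha}{1-\alpha}\sum_{i,j}t_{ij}\,u_j\log\frac{u_j}{u_i}. \tag{2}$$

Now every summand is convex, and the first sum alone supplies the strictness that the relaxation needs. The argument involves no derivative of $e$, no matrix inequality and no reversibility of the walk. Functions with zero entries need no separate treatment.

Apart from a refinement of one bound, the theorems below are those of [2], and our contribution is their derivation from (2). The authors of [2] describe their convexity proof as non-trivial and defer it to supplementary material. We did not have access to that supplement, so we make no line-by-line comparison with it, and we know of no other proof.

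The tools are classical. The convexity of $a\log(a/b)$ is the log-sum inequality [4, Theorem 2.7.1]. Up to a linear term, the double sum in (2) is the entropy production of the continuous-time walk. This quantity is familiar from modified logarithmic Sobolev inequalities [3], and Spohn [7] proved its convexity in the more general quantum setting. For mutual-information objectives, Geiger and Amjad [5] study the analogous optimality of hard clusterings.

Sections 2 and 3 contain the entire proof of the main theorem and rely on no cited result. Section 4 recovers the other two theorems of [2].

## 2 The Product Cut Energy

Let $\mathcal G=(V,W)$ have vertex set $V=\{1,\dots,n\}$, symmetric weights $w_{ij}\ge0$ and degrees $d_j=\sum_i w_{ij}$. Put $t_{ij}=w_{ij}/d_j$, giving any isolated vertex a loop, so that $\sum_i t_{ij}=1$. The series

$$\Omega=(1-\alpha)\sum_{k\ge0}\alpha^kT^k$$

shows that the entries $\omega_{ij}$ of $\Omega$ are non-negative, that its columns sum to one, and that $\omega_{ii}\ge1-\alpha$. If $\mathcal G$ is connected then every $\omega_{ij}$ is positive. In that case (1) defines $e(f)$ for all non-zero $f$ in the non-negative cone $\mathbb R^n_+$, and we set $e(0)=0$.

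**Theorem 1 (Convexity; [2, Theorem 3])** *For a connected graph, $e$ is continuous, positively 1-homogeneous and convex on $\mathbb R^n_+$. If $f,g\in\mathbb R^n_+$ are linearly independent and $0<\theta<1$, then*

$$e(\theta f+(1-\theta)g)<\theta e(f)+(1-\theta)e(g).$$

**Proof.** Homogeneity and continuity away from the origin are visible in (1). Each $u_i/s$ is an average of entries of $\Omega$, so $s\log(\min\omega_{ij})\le e(f)\le0$. This gives continuity at the origin. By homogeneity, it remains to show that non-zero $f,g\in\mathbb R^n_+$ satisfy

$$e(f+g)\le e(f)+e(g),\quad\text{strictly if } f,g \text{ are linearly independent.} \tag{3}$$

Put $\beta=\alpha/(1-\alpha)$. The relation $u=\Omega f$ reads $f=u+\beta(u-Tu)$. Since $\sum_i t_{ij}=1$, every $h\in\mathbb R^n$ satisfies

$$\sum_i f_ih_i=\sum_i u_ih_i+\beta\sum_{i,j}t_{ij}u_j(h_j-h_i). \tag{4}$$

The choice $h_i=\log(u_i/s)$ gives (2), that is,

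$$e(f)=\sum_i\varphi(u_i,s)+\beta\sum_{i,j}t_{ij}\,\varphi(u_j,u_i),\qquad \varphi(a,b):=a\log\frac ab. \tag{5}$$

For positive $a,b,a',b'$, concavity of the logarithm gives

$$\frac{a}{a+a'}\log\frac ba+\frac{a'}{a+a'}\log\frac{b'}{a'}\le\log\frac{b+b'}{a+a'},$$

with equality only if $a/b=a'/b'$. Multiplying by $-(a+a')$ yields the log-sum inequality

$$\varphi(a+a',b+b')\le\varphi(a,b)+\varphi(a',b'). \tag{6}$$

All arguments of $\varphi$ in (5) are positive and linear in $f$, so applying (6) term by term proves the inequality in (3). If equality holds, the terms of the first sum force $\Omega f/\sum_i f_i=\Omega g/\sum_i g_i$. As $\Omega$ is invertible, $f$ and $g$ are then proportional. $\square$

The proof used only that $T$ is column stochastic and that $\Omega$ has positive entries. It therefore applies to every irreducible Markov chain on $V$.

## 3 The Exact Relaxation

For $F=(f_1,\dots,f_R)$ write $\mathcal E(F)=\sum_r e(f_r)$. The discrete problem and its relaxation are

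$$\text{Maximize } \mathcal E(\mathbf 1_{A_1},\dots,\mathbf 1_{A_R})\ \text{ over partitions of } V \text{ into } R \text{ non-empty sets,} \tag{P}$$

$$\text{Maximize } \mathcal E(f_1,\dots,f_R)\ \text{ over } f_1,\dots,f_R\in\mathbb R^n_+ \text{ with } \textstyle\sum_r f_r=\mathbf 1_V. \tag{P-rlx}$$

The objective $\mathcal E$ is convex but not strictly convex: it is constant on the feasible points $(c_1\mathbf 1_V,\dots,c_R\mathbf 1_V)$. We therefore exclude fractional maximizers explicitly, in the second step below. The first step is the splitting argument of [2], applied to functions in place of sets.

**Theorem 2 (Exactness; [2, Theorem 4])** *Let $\mathcal G$ be connected, with $n\ge R$. The global maximizers of* (P-rlx) *are exactly the tuples $(\mathbf 1_{A_1},\dots,\mathbf 1_{A_R})$ for which $(A_1,\dots,A_R)$ is a global maximizer of* (P).

**Proof.** By continuity and compactness, (P-rlx) has a maximizer. Let $F$ be any maximizer.

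*No component of $F$ is zero.* Suppose that $f_R=0$, say. The supports of the other $R-1<n$ components cover $V$, so one of them, say $f_1$, is positive at two vertices. Write $f_1=g+g'$, where $g,g'\in\mathbb R^n_+$ are non-zero and have disjoint supports. By (3), replacing $(f_1,f_R)$ with $(g,g')$ strictly increases $\mathcal E$, a contradiction.

*The components of $F$ have disjoint supports.* Suppose that $\varepsilon=\min\{f_1(i),f_2(i)\}>0$ at some vertex $i$, and put $\delta=\varepsilon\mathbf 1_{\{i\}}$. If $f_1$ and $f_2$ were both multiples of $\delta$, replacing them with $f_1+f_2$ and $0$ would preserve $\mathcal E$ by homogeneity. This would give a maximizer with a zero component, which we have excluded. So we may assume that $f_1$ is not a multiple of $\delta$, and then $f_1+\delta$ and $f_1-\delta$ are linearly independent. Both points

$$F^\pm=(f_1\pm\delta,\ f_2\mp\delta,\ f_3,\dots,f_R)$$

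are feasible, and Theorem 1 gives $\mathcal E(F)<\frac12\mathcal E(F^+)+\frac12\mathcal E(F^-)$, a contradiction.

Non-zero functions with disjoint supports and sum $\mathbf 1_V$ are the indicators of a partition into non-empty sets. Every partition is feasible for (P-rlx), so this partition solves (P) and the two problems have the same optimal value. Hence every solution of (P) also solves (P-rlx). $\square$

## 4 Balance and Stability

We now drop the assumption that $\mathcal G$ is connected. For non-empty $S\subset V$, let $\mathbf{pr}_S=\Omega\mathbf 1_S/|S|$, viewed as a probability measure on $V$. For a partition $\mathcal P=(A_1,\dots,A_R)$, put $\theta_r=|A_r|/n$ and $H(\mathcal P)=-\sum_r\theta_r\log\theta_r$. The objectives in [2, equation (6)] are

$$\mathbf{Pcut}(\mathcal P)=\exp(-H(\mathcal P))\prod_r\prod_{i\in A_r}\left(\frac{(\Omega\mathbf 1_V)_i}{(\Omega\mathbf 1_{A_r})_i}\right)^{1/n},\qquad \mathbf{Ncut}(\mathcal P)=\frac1R\sum_r\mathbf{pr}_{A_r}(A_r^c). \tag{7}$$

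On a connected graph, taking logarithms gives

$$-n\log\mathbf{Pcut}(\mathcal P)=\sum_r e(\mathbf 1_{A_r})-e(\mathbf 1_V). \tag{8}$$

Thus (P) is the minimization of the Product Cut, and (3) shows at once that $\mathbf{Pcut}\le1$. Retaining the first sum in (5) gives a finer bound in terms of

$$I(\mathcal P)=\sum_r\theta_r\,\mathrm{KL}(\mathbf{pr}_{A_r}\,\|\,\mathbf{pr}_V),\qquad \mathrm{KL}(p\,\|\,p')=\sum_i p_i\log\frac{p_i}{p'_i},$$

where $0\log0=0$. This is the mutual information between the cluster in which a walker starts and the vertex at which it stops. Quantities of this kind have themselves served as clustering objectives [6]. We will use Pinsker's inequality [4, Lemma 11.6.1] in the following form: $\mathrm{KL}(p\,\|\,p')\ge2(p(S)-p'(S))^2$ for all probability measures $p,p'$ on $V$ and all $S\subset V$.

**Theorem 3 (Bounds; refines [2, Theorem 1])** *Every partition of every graph satisfies*

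$$\exp(-H(\mathcal P))\le\mathbf{Pcut}(\mathcal P)\le\exp(-I(\mathcal P))\le1.$$

*The first inequality is an equality when no edge joins two different clusters.*

**Proof.** Each ratio in (7) is at least one. It equals one when no edge joins different clusters, since $\Omega$ is then block diagonal. The last inequality holds because $\mathrm{KL}\ge0$.

For the middle inequality, suppose first that $\Omega$ has positive entries, and insert (5) into (8). By (6), the double sums make a non-negative total contribution. Since $\mathbf{pr}_V=\sum_r\theta_r\mathbf{pr}_{A_r}$, the single sums contribute

$$n\sum_r\theta_r\sum_i\mathbf{pr}_{A_r}(i)\log\mathbf{pr}_{A_r}(i)-n\sum_i\mathbf{pr}_V(i)\log\mathbf{pr}_V(i)=nI(\mathcal P).$$

In general, apply this to the column-stochastic matrix with entries $(1-\varepsilon)t_{ij}+\varepsilon/n$ and let $\varepsilon\to0$. Both $\mathbf{Pcut}$ and $I$ pass to the limit, because $\omega_{ii}\ge1-\alpha$ keeps all denominators away from zero. $\square$

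### 4.1 Stability under a Small Perturbation

The model problem of [2] is as follows. Fix $k,k_0,n_0>0$ and $\mu,\mu_0\in[0,1]$. Take a $k$-regular graph on two sets $A$ and $B$, each of size $m$, in which every vertex sends a fraction $\mu$ of its degree to the opposite set. Attach a set $C$ of $n_0$ new vertices of degree $k_0$, each sending a fraction $\mu_0$ of its degree to $B$ and the rest to $C$. At most $n_0$ vertices of $B$ receive new edges. The two competing partitions are

$$\mathcal P^{\rm good}=(A,\,B\cup C),\qquad \mathcal P^{\rm bad}=(A\cup B,\,C).$$

**Theorem 4 (Stability; [2, Theorem 2])** *For all sufficiently large $m$ we have $\mathbf{Pcut}(\mathcal P^{\rm good})<\mathbf{Pcut}(\mathcal P^{\rm bad})$. If $\mu_0<2\mu$, then for all sufficiently large $m$ we also have $\mathbf{Ncut}(\mathcal P^{\rm good})>\mathbf{Ncut}(\mathcal P^{\rm bad})$.*

**Proof.** The degree vector satisfies $Td=d$, hence $\Omega d=d$ and $(\Omega\mathbf 1_V)_i\le d_{\max}/d_{\min}=O(1)$. So every entry of $\mathbf{pr}_S$ is $O(1/m)$ when $|S|\ge m$.

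Given $S$, put $u=\mathbf{pr}_S$ and $x=u(S^c)$. Let $c_j$ be the probability that one step of the walk from $j$ crosses the cut $(S,S^c)$. Identity (4), which does not require connectedness, gives for $f=\mathbf 1_S/|S|$ and $h=\mathbf 1_{S^c}$

$$x=\beta\sum_{j\in S}c_ju_j-\beta\sum_{j\notin S}c_ju_j. \tag{9}$$

For $S=A$ or $S=B\cup C$, all but at most $2n_0$ vertices have $c_j=\mu$. Thus $x=\beta\mu(1-2x)+O(1/m)$, and in both cases

$$x\to q:=\frac{\beta\mu}{1+2\beta\mu}<\frac12 .$$

For $S=C$, equation (9) gives $x\le\beta\mu_0(1-x)$. For $S=A\cup B$, we have $x=u(C)=O(1/m)$. Therefore

$$\lim\mathbf{Ncut}(\mathcal P^{\rm good})=\frac12\cdot\frac{2\beta\mu}{1+2\beta\mu},\qquad \limsup\mathbf{Ncut}(\mathcal P^{\rm bad})\le\frac12\cdot\frac{\beta\mu_0}{1+\beta\mu_0}.$$

Since $t/(1+t)$ is strictly increasing for $t\ge0$, the claim about $\mathbf{Ncut}$ follows.

The two clusters of $\mathcal P^{\rm good}$ have relative sizes tending to $\frac12$. For either cluster $S$ we thus have $\mathbf{pr}_V(S^c)\to\frac12q+\frac12(1-q)=\frac12$, while $\mathbf{pr}_S(S^c)\to q$. Theorem 3 and Pinsker's inequality give

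$$\limsup\mathbf{Pcut}(\mathcal P^{\rm good})\le\exp\!\big(-2(\tfrac12-q)^2\big)<1.$$

Finally, $H(\mathcal P^{\rm bad})\to0$, so Theorem 3 gives $\mathbf{Pcut}(\mathcal P^{\rm bad})\to1$. $\square$
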